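# IDENTIFIABLE FROM FEW SAMPLES, YET INDISTINGUISHABLE FROM WHITE NOISE: $\ell^1$ DICTIONARY LEARNING AND ITS INITIALISATION RADIUS UNDER LWE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article asks whether an orthonormal basis $\mathbf\Phi$ of $\mathbb R^K$ that is identifiable by $\ell^1$ minimisation from few samples $Y=\mathbf\Phi X$ can also be found efficiently. The entries of $X$ are i.i.d., subgaussian, and zero with probability $p$. Under the Learning With Errors (LWE) assumption, the answer is negative. For every $\eta>0$ and $K$ a large power of two, we give a coefficient distribution with $K^{-\eta}\le p=o(1)$ for which $O(K/p^4)$ samples make $\mathbf\Phi$ the unique global minimum of the $\ell^1$ criterion, with high probability. Yet for random $\mathbf\Phi$, polynomially many samples, observed with any inverse polynomial noise, cannot be told from white noise in polynomial time. We also determine the exponent of the initialisation radius over this class of models. An initial error of order $p$ per atom can always be removed by linear programming, whereas under LWE an initial error $p^{1-\eta}$ cannot in general be reduced to $p$.

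## 1. INTRODUCTION

The appeal of the $\ell^1$ criterion for dictionary learning is that it promises to replace a combinatorial search by a descent method, using few training signals. Gribonval and Schnass [10] considered an orthonormal basis (ONB) and i.i.d. coefficients which vanish with probability $p$ and are otherwise subgaussian. They argued that about $K/p^2$ samples make the true basis a local minimum, even when $p$ is small, and observed that the law of the nonzero coefficients seems to matter little. They left open whether this minimum can be found without a good initial guess.

Local identifiability has since been established for oblique bases [11, 20] and redundant dictionaries [7]. Efficient algorithms are known for very sparse coefficients [16] and for Bernoulli-Gaussian ones [17, 2]. On the negative side, dictionary learning is NP-hard in the worst case [18, 14], but this says nothing about random models. For independent component analysis, Auddy and Yuan [1] give a quadratic lower bound on the sample size for low-degree polynomial estimators. Such bounds concern a restricted class of methods, which does not always predict the behaviour of other algorithms [13].

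The closest results against all efficient algorithms concern the "parallel pancakes" of [5]. Bruna, Regev, Song and Tang [4], and Gupte, Vafa and Vaikuntanathan [12], showed under lattice assumptions that periodic structure in some directions can be hidden, provided that many other directions are Gaussian. In the model of [10] there is no Gaussian direction, and each atom is determined up to sign by the others.

In this article we show how to hide a complete orthonormal basis. Assuming LWE, this gives hard instances of the model of [10], with a slowly vanishing $p$ and an arbitrarily small inverse polynomial observation noise. These instances are globally identifiable by $\ell^1$ minimisation from almost linearly many samples. We first recall the criterion and the hardness assumption, then state and discuss the results. Complete proofs are in the appendix.

## 2. DICTIONARY LEARNING VIA $\ell^1$-MINIMISATION

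Let $\mathbf\Phi$ be an ONB of $\mathbb R^K$ with atoms $\varphi_k$, and let $X$ be a $K\times N$ matrix. We observe a possibly perturbed version $\tilde Y$ of $Y=\mathbf\Phi X$. Writing $\|\cdot\|_1$ for the sum of the absolute values of all entries, the learning problem is
$$\min_{\mathbf\Phi'}\ \|\mathbf\Phi'^{-1}\tilde Y\|_1,\tag{1}$$
where $\mathbf\Phi'$ ranges over all bases of unit vectors, orthogonal or not. Uniqueness is always understood up to the order and the signs of the atoms.

If an initial guess $\psi_k$ of the $k$-th atom is available, one can instead solve the linear program
$$\min_q\ \|q^T\tilde Y\|_1\quad\text{such that}\quad\langle q,\psi_k\rangle=1,\tag{2}$$
which is used in [16], and as a rounding step in [17].

## 3. HARDNESS ASSUMPTION

Let $\mathbb T=\mathbb R/\mathbb Z$. The *advantage* of a test between two distributions is the absolute difference of its acceptance probabilities. The LWE problem of dimension $n$ and noise level $\alpha$ is to distinguish
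$$(A,\ At+\alpha e \bmod 1)\qquad\text{from}\qquad(A,\ b).$$
Here $A\in\mathbb T^{M\times n}$, $t\in\{0,1\}^n$ and $b\in\mathbb T^M$ are uniform, $e$ is standard Gaussian, and all are independent. Let $\mathrm{Adv}_n(\mathsf s,\alpha)$ be the best advantage of a randomised circuit of size $\mathsf s$, over all $M\le\mathsf s$. We use either of two assumptions.

- **(H1)** For every $a>0$, $\mathrm{Adv}_n(n^a,n^{-a})\le n^{-a}$ for all large $n$.
- **(H2)** For some $0<\kappa<1$, $\mathrm{Adv}_n(2^{n^\kappa},2^{-n^\kappa})\le2^{-n^\kappa}$ for all large $n$.

These are the usual polynomial and subexponential LWE assumptions, written on the torus. One passes from a finite modulus to this form by spreading each entry of $A$ over its grid cell and increasing the noise. By [15, 3], (H1) holds unless polynomial size quantum circuits can approximate worst-case lattice problems within a polynomial factor.

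We call an algorithm *efficient* if it is a randomised circuit of size polynomial in $K$. A quantity is *negligible* if it is $o(K^{-a})$ for every $a$. As usual, reductions handle real numbers with polynomially many bits, and we suppress the exponentially small errors that this causes.

## 4. RANDOM SPARSE MODEL ON $X$

### 4.1 The model

As in [10], the entries of $X$ are i.i.d. copies of a product $zw$ of independent variables. The indicator $z$ vanishes with probability $p$. The variable $w$ is centred, has unit variance, and satisfies $\mathbb P(|w|>u)\le\exp(1-u^2/\beta^2)$ for all $u>0$.

The hard instances use the coefficient law
$$\mu_\delta=\tfrac12\,\mathcal N(0,1)+\tfrac12\,\mathcal D_\delta,\tag{3}$$
where $\mathcal D_\delta$ gives each $x\in\delta\mathbb Z$ a mass proportional to $e^{-x^2/2}$. For small $\delta$, Poisson summation shows that the mass of $\mu_\delta$ at zero satisfies
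$$\delta/6\le p\le\delta/5,$$
that the variance is $1+o(1)$, and that $\mathbb Ee^{ux}\le e^{u^2/2}$. Up to a scale factor close to one, $\mu_\delta$ therefore belongs to the model, with an absolute constant $\beta$.

Below, $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive constants which may change from line to line and depend at most on $\beta$.

### 4.2 Main results

The first theorem describes what $\ell^1$ minimisation achieves. Its proof uses standard tools, and part (a) is a quantitative form of the arguments in [10, 11, 17].

**Theorem 4.1** *Let $\mathbf\Phi$ be any ONB, and let $\nu$ be the largest norm of a column of $\tilde Y-\mathbf\Phi X$. Each of the following holds with probability at least $1-e^{-K}$ over $X$.*

*(a) Let $X$ follow the model with $p\le1/2$, and let $N\ge CK/p^2$ and $\nu\le cp$. For every $k$ and every $\psi_k$ with $\|\psi_k-\varphi_k\|\le cp$, every solution $q$ of (2) satisfies $\big\|q/\|q\|-\varphi_k\big\|\le C\nu/p$.*

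*(b) Let $X$ have i.i.d. entries of law $\mu_\delta$ with $\delta\le c$, and let $N\ge CK/p^4$. If $\nu=0$, then $\mathbf\Phi$ is the unique global minimum of (1). If $\nu\le cp^2$ and $\mathbf\Phi'$ is a global minimum, then every row of $\mathbf\Phi'^{-1}$ is within $CK\nu/p^2$ of some $\pm\varphi_k$.*

The second theorem is our main result. Let $Z$ denote an independent $K\times N$ standard Gaussian matrix.

**Theorem 4.2** *Assume (H1), fix $0<\eta<1$, and let $K$ run through the large powers of two. There is a choice of $\delta=\delta(K)$, with $K^{-\eta}\le p=o(1)$, such that the following holds whenever $N$ and $1/\sigma\ge1$ are bounded by polynomials in $K$. Let $X$ have i.i.d. entries of law $\mu_\delta$, and let $\tilde Y=\mathbf\Phi X+\sigma Z$.*

*(a) If $\mathbf\Phi$ is a uniformly random ONB, every efficient test has negligible advantage between $\tilde Y$ and the white noise $\sqrt{1+\sigma^2}\,Z$.*

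*(b) There is a random pair of ONBs $(\mathbf\Phi,\mathbf\Psi)$, each uniformly distributed, with $\|\psi_k-\varphi_k\|\le p^{1-\eta}$ for all $k$, such that every efficient algorithm given $(\tilde Y,\mathbf\Psi)$ has negligible probability of returning a vector within distance $p$ of some $\pm\varphi_k$.*

*Under (H2) the same holds with $p\ge(\log K)^{-B}$, where $B$ depends only on $\eta$ and $\kappa$.*

**Corollary 4.3** *In the setting of Theorem 4.2(a), an efficient algorithm has negligible probability of returning either of the following:*

*(i) a unit vector $u$ with $\max_k|\langle u,\varphi_k\rangle|\ge K^{-1/2+\varepsilon}$, for any fixed $\varepsilon>0$;*

*(ii) a basis whose cost in (1) is within a factor $1+cp^2$ of the minimum, provided that $N\ge CK/p^4$ and $\sigma\le p^3$.*

### 4.3 Geometric insight

Take a group of $g$ coefficients of law $\mu_\delta$ and split it into its mean and its deviations from the mean. For Gaussian coefficients these two parts would be independent. Here they are linked only through the residue of the mean modulo $\delta$.

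So suppose that the means of many groups are shown to us after a secret rotation, together with their residues before the rotation. We can then complete them to a correctly distributed training signal without knowing the rotation. The task becomes to show that these residues look independent of the rotated vector.

Following the "lossy" technique of [8], we replace the rotated vectors by LWE samples with a thin matrix $A$. If the rotation is a multiple of an integer matrix $F$, the residues then depend on it essentially only through $FA$, and it suffices to show that $FA$ looks uniform given $A$. Modulo an integer this is false, because orthogonality makes $(FA)^T(FA)$ a known multiple of $A^TA$. The main step is to construct an $F$ for which it becomes true on the torus, after an exponentially small perturbation.

### 4.4 Outline of the approach

We will prove the following three statements.

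**P1** There is a random integer matrix $F$, a polynomially bounded multiple of an orthogonal matrix, such that $(A,FA)$ is a small perturbation of a nearly uniform pair.

**P2** Under LWE, the slightly noisy residues of *all* coordinates of a Gaussian vector in the corresponding secret ONB look independent of that vector.

**P3** A group of coefficients can be sampled from the residue of its mean.

## 5. QUALITATIVE BEHAVIOUR

For the law (3), the criterion (1) identifies the basis from $O(K^{1+4\eta})$ samples. With the parameters allowed by (H2), $K(\log K)^{O(1)}$ samples suffice. Nevertheless, no polynomial number of samples lets an efficient method find a direction substantially better than a random guess, whose largest correlation with an atom is about $\sqrt{\log K/K}$. Changing the criterion, or learning a redundant dictionary, cannot reveal the structure either. Any efficiently checkable success on these signals would also occur on white noise.

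Now consider efficient methods which tolerate inverse polynomial noise and must work for all subgaussian $w$. Theorem 4.1(a) corrects an initial error $cp$, and Theorem 4.2(b) excludes correcting $p^{1-\eta}$. Under LWE, local $\ell^1$ minimisation thus has the best possible exponent for its initialisation radius.

The law of $w$ turns out to be decisive for computation. With Gaussian $w$ and the same $p$, the coefficients have excess kurtosis $3p/(1-p)$, and cumulant methods such as [9] approximate the basis in polynomial time.

The condition $p\to0$ cannot be dropped from Theorem 4.2(a). If $p$ is bounded below and $\beta$ is bounded, then by compactness one of finitely many moments of the coefficients stays away from its Gaussian value. Empirical moment tensors detect this with polynomially many samples.

Finally, the noise in Theorem 4.2(a) can be replaced by rounding to $O(\log K)$ bits. Each entry of $Y$ has a symmetric unimodal law, so noise of level $\sigma$ changes its nearest multiple of $h$ with probability $O(\sigma/h)$.

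## 6. CONCLUSION

Under LWE, global $\ell^1$ identifiability from almost linearly many samples does not imply that a dictionary can be learned efficiently from finite precision data, or even that its presence can be detected. This happens already for an orthonormal basis and i.i.d. coefficients.

The result is asymptotic, and the polynomials in the reduction are large. It does not cover algorithms that need exact data. Nor does it decide whether, for a fixed law such as the Bernoulli-Gaussian one, linearly many samples suffice for efficient learning.

## A. PROOFS

### A.1 Proof of Theorem 4.1

After a rotation, $\mathbf\Phi=I$. Let $x^i$ be the columns of $X$ and $x$ a generic column. For $q\in\mathbb R^K$ and $h\perp e_k$, put
$$f(q)=\frac1N\sum_i|\langle q,x^i\rangle|,\qquad f_k(h)=\frac1N\sum_i\Big(\mathbf 1_{x^i_k=0}\,|\langle h,x^i\rangle|+\mathrm{sign}(x^i_k)\langle h,x^i\rangle\Big).$$
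When the argument moves by $v$, each summand changes by at most $|\langle v,x^i\rangle|$. The centred processes therefore have subgaussian increments with constant $C/\sqrt N$. By Dudley's tail bound [19, Theorem 8.1.6] and a union bound, with probability $1-e^{-K}$ all $K+1$ functions are within $\zeta=C\sqrt{K/N}$ of their means on the unit ball. We work on this event.

Hölder's inequality gives $\mathbb E|\xi|\ge(\mathbb E\xi^2)^{3/2}(\mathbb E\xi^4)^{-1/2}$ for $\xi=\langle h,x\rangle$. Hence $\mathbb Ef_k(h)\ge p\,\mathbb E|\xi|\ge cp\|h\|$. Comparing term by term, $f(ae_k+h)\ge af(e_k)+f_k(h)$ for $a\ge0$. As $f$ is even, for $N\ge CK/p^2$ there is a constant $0<c_0<1/2$ such that
$$f(ae_k+h)\ge|a|f(e_k)+c_0p\|h\|,\qquad f(e_k)\le2,\tag{4}$$
for all $k$, $a\in\mathbb R$ and $h\perp e_k$. Using $\tilde Y$ in place of $Y$ changes $f(q)$ by at most $\nu\|q\|$.

**Proof** (of (a)). Let $\|\psi_k-e_k\|\le c_0p/8$, and put $a^*=1/\langle\psi_k,e_k\rangle$ and $q^*=a^*e_k$. A feasible $q=ae_k+h$ satisfies $|a-a^*|\le c_0p\|h\|/4$. By (4),
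$$f(q)-f(q^*)\ge c_0p\|h\|/2\ge c_0p\|q-q^*\|/4.$$
For a solution of (2), the left side is at most $\nu(\|q-q^*\|+4)$. Thus $\|q-q^*\|\le C\nu/p$, which gives the claim. ∎

**Proof** (of (b)). For a unit vector $q$, let $r(q)$ be its distance to the nearest coordinate axis. Put $r_0=c_0p/4$. We first show that
$$\mathbb E|x_1|\le\sqrt{2/\pi}-cp^2,\qquad \mathbb E|\langle q,x\rangle|\ge\mathbb E|x_1|+cp^2\quad\text{if }r(q)\ge r_0.\tag{5}$$

Let $\omega=2\pi/\delta$, which is large and of order $1/p$. By Poisson summation, the characteristic function of $\mu_\delta$ is
$$\chi(t)=\tfrac12e^{-t^2/2}+\tfrac12\,\frac{\sum_{j\in\mathbb Z}e^{-(t-j\omega)^2/2}}{\sum_{j\in\mathbb Z}e^{-j^2\omega^2/2}}.$$
It has three properties:

- $0<\chi(t)\le\frac12(1+e^{-t^2/2})\le e^{-\min(t^2,1)/6}$ for all $t$.
- $\chi(t)\ge1/4$ for $|t-\omega|\le1$.
- $|\chi(t)-e^{-t^2/2}|\le t^2e^{-\omega^2/10}$ for $|t|\le\omega/2$. Indeed, the difference is even, vanishes at $0$, and has second derivative $O(\omega^2e^{-\omega^2/8})$ on this interval.

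The formula $\mathbb E|\xi|=\frac2\pi\int_0^\infty(1-\mathbb E\cos t\xi)\,t^{-2}dt$ and the third property give
$$\mathbb E|\langle q,x\rangle|=\sqrt{2/\pi}-\tfrac2\pi J(q)+O(e^{-c\omega}),\qquad J(q)=\int_{\omega/2}^\infty\prod_k\chi(q_kt)\,\frac{dt}{t^2}.$$
The second property gives $J(e_1)\ge1/(4\omega^2)$, which proves the first half of (5).

For the second half, let $q_1$ be the coordinate of largest modulus. If $|q_1|\le\omega^{-1/2}$, then $\sum_k\min(q_k^2t^2,1)\ge\omega$ for $t\ge\omega/2$, so $J(q)\le e^{-\omega/6}$. Otherwise we use
$$\sum_{k\ge2}\min(q_k^2t^2,1)\ge\min(r_0^2\omega^2/4,1)\ge c,$$
and obtain
$$J(q)\le e^{-c}\,|q_1|\int_{|q_1|\omega/2}^\infty\chi(t)\,\frac{dt}{t^2}\le e^{-c}J(e_1)+O(e^{-c\omega}).$$
This proves (5).

Now take $N\ge CK/p^4$, so that $\zeta$ is a sufficiently small multiple of $p^2$. Let $b_k$ be the rows of $\mathbf\Phi'^{-1}$. Since $\langle b_k,\varphi'_k\rangle=1$, each row has the form $\rho q$ with $\rho\ge1$ and $\|q\|=1$. Call it *near the axis $j$* if $\rho\le2$ and $q$ is within $r_0$ of that axis. There are three cases.

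- If the row is near the axis $j$, then (4) gives $f(\rho q)\ge f(e_j)+(\rho-1)/4+c_0p\,r(q)/2$.
- If $r(q)>r_0$, then (5) gives $f(\rho q)\ge\max_jf(e_j)+c\rho p^2$.
- If $r(q)\le r_0$ and $\rho>2$, then (4) gives $f(\rho q)\ge\rho\min_jf(e_j)\ge\max_jf(e_j)+\rho/8$.

Two distinct rows $b_k=\rho q$ and $b_l=\rho'q'$ cannot be near the same axis. Otherwise, for a suitable sign, $1/2\le\langle q,\varphi_k'\rangle=\langle q\pm q',\varphi'_k\rangle\le4r_0$, which is false. Summing over the rows therefore yields
$$\sum_kf(b_k)-\sum_jf(e_j)\ge cp^2\Delta,\qquad\Delta=\sum_k\min_{j,\pm}\|b_k\pm e_j\|.$$
For a global minimum the left side is at most $\nu(\Delta+2K)$, so $\Delta\le CK\nu/p^2$. If $\nu=0$, the inequality shows that $\mathbf\Phi$ is a minimum and that every minimum is a signed permutation of it. ∎

### A.2 The statement P1

From now on $n$ is large. Let $m=6n^2$, let $L$ be the least power of two with $L\ge n^{24}$, and let $d=mL^2$. We build $F$ from four independent integer matrices of size $L\times L$.

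*A reflection.* Put $m'=m(m-1)/2+4m\le m^2$. Draw $U_0\in\{0,1\}^{(L-m')\times m}$ uniformly, and let $G=U_0^TU_0$. For each $i<j$, append the row $e_i^T-G_{ij}e_j^T$. The columns are now orthogonal, with squared norms at most $d$. By Lagrange's four-square theorem, four more rows for each $j$, all multiples of $e_j^T$, bring these squared norms to exactly $d$. We choose them as a function of $G$. The resulting $L\times m$ matrix $U$ satisfies $U^TU=dI$. Hence $F_0=dI-2UU^T$ satisfies $F_0^TF_0=d^2I$.

*Plane rotations.* The matrix $R$ is block diagonal. Each of its $L/2$ blocks is $\begin{pmatrix}2&-1\\1&2\end{pmatrix}$ or its transpose, independently and with equal probability.

*Spreading and signs.* The matrix $H$ is a fixed Hadamard matrix with entries $\pm1$, and $D$ is diagonal with independent uniform signs.

Set $F=DHRF_0$. Then $F^TF=5Ld^2I$, and $F$ can be sampled in time polynomial in $n$.

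**Lemma A.1** *Let $A\in\mathbb T^{L\times n}$ be uniform and independent of $F$. There is a random $A'\in\mathbb T^{L\times n}$ such that $(A,A')$ is within $2^{-n}$ of uniform in total variation and, with probability at least $1-nL2^{-n}$, all entries of $A'-FA$ are within $2^{1-n}$ of zero.*

**Proof.** Write $\mathbf e(x)=e^{2\pi ix}$, $Q=4^n$ and $Q_1=3LQ$. Let $M=U^TA\in\mathbb T^{m\times n}$, and let $\tilde M$ be $M$ rounded to multiples of $2^{-3n}$. Define
$$A_0=dA-2U\tilde M,\qquad A'=DHRA_0+\Xi,$$
where $\Xi$ has independent entries with the Fejér density $\sin^2(\pi Qx)/(Q\sin^2\pi x)$. The Fourier coefficients of this density lie in $[0,1]$ and vanish at frequencies of modulus at least $Q$. The density is at most $1/(4Qx^2)$, so an entry of $\Xi$ exceeds $2^{-n}$ in modulus with probability at most $2^{-n}$. Since $A_0-F_0A=2U(M-\tilde M)$, the claim on $A'-FA$ follows.

To prove near uniformity, we bound the Fourier coefficients of $A'$ given $A$.

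*Step 1: the reflection leaves a bounded Fourier mass.* For $u$ uniform in $\{0,1\}^m$, call $\tilde M$ *good* if
$$\sum_{t\in\mathbb Z^n,\ 0<\|t\|_\infty\le2Q_1}\big|\mathbb E_u\,\mathbf e(2u^T\tilde Mt)\big|\le1/L.$$
The summand equals $\prod_i|\cos2\pi(\tilde Mt)_i|$. Since $U$ has rank $m$, the vector $Mt$ is uniform on $\mathbb T^m$. The mean of $|\cos|$ is $2/\pi<2/3$, and rounding changes each factor by $o(1)$. By Markov's inequality,
$$\mathbb P(\tilde M\text{ is not good})\le L\,2^{3n^2}(2/3)^m\le2^{-2n}.$$

Fix $A$. For $S\in\mathbb Z^{L\times n}$, put $a(S)=\mathbb E\big[\mathbf 1_{\rm good}\,\mathbf e(\langle S,A_0\rangle)\big]$. We claim that
$$\sum_{\|S\|_\infty\le Q_1}|a(S)|^2\le2^{n^7}.\tag{6}$$

Partition the good event according to the value of $(\tilde M,G)$. There are at most $P=2^{3n^2m}(L+1)^{m^2}$ classes. On one class $\mathcal E$, both $\tilde M$ and the last $m'$ rows of $U$ are fixed. Writing $u_k,s_k$ for the rows of $U$ and $S$, we see that on $\mathcal E$ the function $\mathbf e(\langle S,A_0\rangle)$ is a constant phase times
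$$\prod_{k\le L-m'}\mathbf e(-2u_k^T\tilde Ms_k).$$
Regard these products as functions of the uniform matrix $U_0$, with $\tilde M$ frozen, indexed by $(s_k)_{k\le L-m'}$. Their Gram matrix is a tensor product over $k$. By goodness, each factor has absolute row sums at most $1+1/L$. So the Gram matrix has norm at most $3$, and the squared inner products of these functions with $\mathbf 1_{\mathcal E}$ sum to at most $3\,\mathbb P(\mathcal E)$.

The last $m'$ rows of $S$ take at most $2^{3n^2m'}$ values. By Cauchy-Schwarz over the classes, the sum in (6) is at most $3P\,2^{3n^2m'}=2^{O(n^6)}$, as claimed.

*Step 2: the plane rotations remove frequencies of large support.* Put $b(S)=\mathbb E_R\,a(R^TS)$. The *weight* of $S$ is the number of blocks of $R$ on whose two rows $S$ is nonzero. Let $W=n^{10}$.

Identify the two rows of a block with a vector $s\in\mathbb Z[i]^n$. The block acts as multiplication by $\xi=2+i$ or by $\bar\xi$. Let $\mathcal B$ be the set of nonzero $s$ whose entries have real and imaginary parts bounded by $LQ$. Consider the operator
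$$\mathcal P:\ell^2(\mathbb Z[i]^n\setminus\{0\})\to\ell^2(\mathcal B),\qquad(\mathcal Ph)(s)=\tfrac12\big(h(\xi s)+h(\bar\xi s)\big).$$
Then $\mathcal{PP}^*=\frac12I+\frac14\Gamma$, where $\Gamma$ is the adjacency matrix of the graph on $\mathcal B$ which joins $s$ to $s\bar\xi/\xi$.

The numbers $\xi$ and $\bar\xi$ are coprime in $\mathbb Z[i]$. Thus $s(\bar\xi/\xi)^j$ is integral only if $\xi^j$ divides $s$, which forces $5^j\le2L^2Q^2$. So the graph is a disjoint union of paths with fewer than $2n$ vertices each, and
$$\|\mathcal P\|^2\le\tfrac12+\tfrac12\cos\frac{\pi}{2n}\le1-\frac1{4n^2}.$$
Multiplication by $R^T$ preserves the set of nonzero blocks. For each such set, $b$ is obtained from $a$ by a tensor power of $\mathcal P$, and only the values of $a$ occurring in (6) are used. Therefore
$$\sum_{\|S\|_\infty\le LQ,\ \mathrm{weight}(S)>W}|b(S)|^2\le\Big(1-\frac1{4n^2}\Big)^W2^{n^7}\le2^{-4n}.\tag{7}$$

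*Step 3: the signs remove frequencies of small support.* Given $A$, the law of $A'$ restricted to the good event has a density. Its Fourier coefficients vanish unless $\|T\|_\infty<Q$, and are bounded in modulus by $|\mathbb E_D\,b(H^TDT)|$. The argument $S=H^TDT$ satisfies $\|S\|_\infty\le LQ$. Split $b$ into its parts of weight larger than $W$ and of weight between $1$ and $W$.

For each $D$ the map $T\mapsto H^TDT$ is injective. By Jensen's inequality and (7), the first part contributes at most $2^{-2n}$ to the $\ell^2$ norm over $T\neq0$.

The second part contributes the function
$$T\mapsto\sum_Sb(S)\,\mathbb P_D(T=DHS/L),$$
where $|b(S)|\le1$ and the sum has at most $(L2^{6n^2})^W\le2^{7n^{12}}$ terms. A nonzero column $v$ of such an $S$ has at most $2W$ nonzero entries. Since $\|Hv\|^2=L\|v\|^2$ and $\|Hv\|_\infty^2\le2W\|v\|^2$, the matrix $HS$ has at least $L/(2W)$ nonzero rows. This is the uncertainty principle of [6].

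Thus $DHS$ is uniform on at least $2^{L/(2W)}$ values, and each term has $\ell^2$ norm at most $2^{-L/(4W)}\le2^{-n^{14}/4}$. The second part therefore also contributes at most $2^{-2n}$.

By Parseval's identity, the law of $A'$ given $A$ is within $\mathbb P(\text{not good}\mid A)+2^{1-2n}$ of uniform. Averaging over $A$ finishes the proof. ∎

### A.3 The statement P2

We use two standard facts on Gaussians. First, shifting $\mathcal N(0,\tau^2I)$ by $v$ moves it by at most $\|v\|/\tau$ in total variation. Second, for $\lambda\ge1$, the residue of $\mathcal N(0,\lambda^2)$ modulo $1$ is within $e^{-\lambda^2}$ of uniform, by Poisson summation. The conditional law given this residue is a one-dimensional discrete Gaussian, which can be sampled efficiently.

Define an orthogonal matrix and a frequency by
$$O=\frac{F^T}{d\sqrt{5L}},\qquad\gamma=d\sqrt{5nL}\le n^{63}.$$

**Lemma A.2** *Let $2^{-n}\le\alpha\le1$ and $\tau=\sqrt\alpha$. Consider $N$ pairs $(y,\theta)\in\mathbb R^L\times\mathbb T^L$, all of one of the following kinds.*

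- *Real: $y=Os$ and $\theta=\gamma s+\tau e\bmod1$. The matrix $O$ is common to all pairs, and $s,e$ are fresh standard Gaussian vectors.*
- *Ideal: $y$ is standard Gaussian and $\theta$ is uniform, all independent.*

*A test of size $\mathsf s$ distinguishes the two kinds with advantage at most*
$$2N\,\mathrm{Adv}_n\big(\mathsf s+(nN)^C,\alpha\big)+Nn^C\sqrt\alpha.$$

**Proof.** Consider the following distributions of $N$ pairs in $\mathbb T^L\times\mathbb T^L$. The matrices are common to all pairs. The uniform vectors $z\in\mathbb T^L$ and $t\in\{0,1\}^n$, and the Gaussian vectors $e,e',e''$, are fresh.

1. $(z,\ Fz+\tau e)$.
2. $(At+\alpha e',\ FAt+\alpha Fe'+\tau e)$.
3. $(At+\alpha e',\ A't+\alpha e''+\tau e)$, with $A'$ from Lemma A.1.
4. The same as 3, with $(A,A')$ uniform.
5. Uniform pairs.

To pass from 1 to 2, replace the vectors $z$ one at a time. Each replacement is an LWE instance, since the reduction knows $A$ and can sample $F$ and all other pairs itself. The same argument passes from 4 to 5, with $A$ and $A'$ stacked. These two steps give the first term of the bound.

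Outside the exceptional event of Lemma A.1, the second components in 2 and 3 differ by a shift of expected norm at most $n^C\alpha$, independent of $e$. So 2 and 3 are within $Nn^C\alpha/\tau+nL2^{-n}$ in total variation. Distributions 3 and 4 are within $2^{-n}$.

Finally we lift the first component, as in [12]. Draw $\hat y$ from $\mathcal N(0,nI)$ conditioned on $\hat y\equiv z\bmod1$, and put $y=\hat y/\sqrt n$. For uniform $z$, this vector is within $Le^{-n}$ of standard Gaussian. Since $F$ is integral, $Fz\equiv F\hat y=\gamma O^Ty$. Up to this error per pair, the lift maps 1 to the real pairs and 5 to the ideal pairs. ∎

### A.4 The statement P3

**Lemma A.3** *Let $g\ge n$, $\delta=1/(\gamma\sqrt g)$ and $v\in\{\pm g^{-1/2}\}^g$. There is a randomised map $\mathcal S_v:\mathbb T\to v^\perp$, computable in time polynomial in $g$, such that for $s\sim\mathcal N(0,1)$ the vector*
$$sv+\mathcal S_v(\gamma s\bmod1)$$
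*is within $3e^{-n/8}$ of $\mu_\delta^{\otimes g}$ in total variation.*

**Proof.** By symmetry we may take all entries of $v$ positive. For $x\sim\mu_\delta^{\otimes g}$ put
$$s(x)=\langle v,x\rangle,\qquad r(x)=x-s(x)v,\qquad\theta(x)=\gamma s(x)=\frac1{g\delta}\sum_ix_i\pmod 1.$$
Let $\Lambda$ be the set of coordinates drawn from the Gaussian half of (3). By Hoeffding's inequality, $\sharp\Lambda\ge g/4$ except with probability $e^{-g/8}$.

For such a $\Lambda$, the variable $a=(g\delta)^{-1}\sum_{i\in\Lambda}x_i$ is Gaussian with variance at least $\gamma^2/4$. Given $\Lambda$, it is independent of the *remaining data*, by which we mean $\Lambda$, the coordinates outside $\Lambda$, and the deviations of the coordinates in $\Lambda$ from their own mean. So, up to an error $e^{-g/8}+e^{-\gamma^2/4}$, the residue $\theta(x)$ is uniform and independent of the remaining data.

On input $\theta$, the map $\mathcal S_v$ draws the remaining data and returns $0$ if $\sharp\Lambda<g/4$. Otherwise it draws $a$ conditioned on the residue that makes $\theta(x)=\theta$, and returns $r(x)$. For uniform $\theta$, the pair $(\theta,\mathcal S_v(\theta))$ has the law of $(\theta(x),r(x))$, up to the error just stated.

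It remains to restore $s(x)$. Given $\Lambda$, the law of $x$ has density proportional to $e^{-s(x)^2/2}e^{-\|r(x)\|^2/2}$ with respect to the translation invariant measure on $\mathbb R^\Lambda\times(\delta\mathbb Z)^{\Lambda^c}$. The points with given $(\theta,r)$ form one orbit of the translation by $\delta(1,\dots,1)$, along which $s$ moves in steps of $1/\gamma$. Hence, given $(\theta,r)$, the variable $s(x)$ is exactly a standard Gaussian conditioned on $\gamma s\equiv\theta$.

For a standard Gaussian $s$, the residue $\gamma s\bmod1$ is within $e^{-\gamma^2}$ of uniform. Adding the three errors proves the lemma. ∎

### A.5 Proof of Theorem 4.2

*Parameters.* Let $g$ be the least power of two with $g\ge(12\gamma)^{2/\eta}$, and let $\delta=1/(\gamma\sqrt g)$. Then $g\ge n$, and
$$2/\sqrt g=2\gamma\delta\le12\gamma p\le g^{\eta/2}p\le p^{1-\eta}.\tag{8}$$
Both $gL$ and $1/p$ are at most $n^{B_0}$, for some $B_0=B_0(\eta)$. Under (H1) take $n=\lfloor K^{\eta/B_0}\rfloor$. Under (H2) take $n=\lceil(\log_2K)^{2/\kappa}\rceil$. In both cases $p$ has the stated size and $gL$ divides $K$.

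*The dictionary.* Cut $\mathbb R^K$ into blocks of size $gL$, and view a block as a $g\times L$ matrix $x$. Let $v_1,\dots,v_g$ be an orthonormal Hadamard basis of $\mathbb R^g$, with $v_1$ constant and positive. Write $x=\sum_jv_js_j^T$, and call $s_j\in\mathbb R^L$ the $j$-th *component* of the block.

Let $\Theta$ be the orthogonal map which replaces every component $s_j$ by $O_js_j$, using independent copies of $O$ for all components of all blocks. Put $\mathbf\Phi=\mathbf\Psi\Theta$, where $\mathbf\Psi$ is an independent uniform ONB. Then $\mathbf\Phi$ is uniform.

*Simulation.* Fix a block and an index $j$. From a pair $(y,\theta)$ of Lemma A.2 we make a training signal as follows.

1. Form the $g\times L$ matrix $r$ with independently generated columns $\mathcal S_{v_j}(\theta_l)$.
2. Use $r^Tv_i$ as the component $s_i$ for $i\ne j$, and use $y$ in place of $O_js_j$.
3. Draw the other blocks from $\mu_\delta$.
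4. Apply the other rotations and $\mathbf\Psi$, which we sample once for all signals, and add noise of level $\sigma$.

Suppose that the pairs are real, and put $O_j=O$ and $s'=s+\tau e/\gamma$. Then $\theta\equiv\gamma s'$, and $s'$ is within $L\tau^2$ of standard Gaussian. By Lemma A.3, the block $v_js'^T+r$ is within $L(\tau^2+3e^{-n/8})$ of having i.i.d. entries of law $\mu_\delta$. It is independent of all rotations. Moreover $\mathbb E\|y-O_js'\|\le\tau\sqrt L$, and after adding the noise this discrepancy costs at most $\tau\sqrt L/\sigma$ in total variation. So the $N$ signals, jointly with $(\mathbf\Phi,\mathbf\Psi)$, have the correct law up to
$$\varepsilon_1=NL\big(2\sqrt\alpha/\sigma+4e^{-n/8}\big).$$

Suppose instead that the pairs are ideal. Then $\theta$ is within $Le^{-n}$ of $\gamma s'\bmod1$ for a standard Gaussian $s'$ independent of $y$. Up to $\varepsilon_1$, we obtain the law of the training set in which the chosen component has been replaced by independent white noise.

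**Proof** (of (a)). Replace the $K/L$ components by white noise one after another. For each replacement use the simulation, overwriting the components already replaced by fresh Gaussian vectors. At the end the training set has the law of $\sqrt{1+\sigma^2}\,Z$. By Lemma A.2, a test of size $\mathsf s$ has advantage at most
$$(KN)^C\Big(\mathrm{Adv}_n\big(\mathsf s+(KN)^C,\alpha\big)+\sqrt\alpha/\sigma+e^{-cn}\Big).\tag{9}$$
The law $\mu_\delta$ does not depend on $\alpha$. Under (H1), $K$ is polynomial in $n$, and taking $\alpha=n^{-a}$ with $a$ large makes (9) smaller than any prescribed inverse power of $K$. Under (H2), take $\alpha=2^{-n^\kappa}$ and note that $2^{n^\kappa}\ge K^{\log_2K}$. ∎

**Proof** (of (b)). Modify $\Theta$ so that it rotates only the first component of each block. For the coordinate $k=(i,l)$ of a block,
$$\Theta e_k-e_k=g^{-1/2}\,v_1\big((O_1-I)e_l\big)^T.$$
Hence $\|\varphi_k-\psi_k\|\le2/\sqrt g\le p^{1-\eta}$ by (8). The first component of $\Theta e_k$ in that block is $O_1e_l/\sqrt g$.

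Suppose that an algorithm succeeds with probability $\varepsilon_2$. We build a test for Lemma A.2 with $N+n$ pairs. Choose a block uniformly, simulate $N$ signals with $j=1$, and run the algorithm to obtain a vector $u$. Let $o$ be $\sqrt g$ times the first component of $\mathbf\Psi^Tu$ in the chosen block. Accept if, for some $l$ and some sign, at least $0.6n$ of the $n$ remaining pairs satisfy
$$\mathrm{dist}\big(\theta_l\pm\gamma\langle o,y\rangle,\ \mathbb Z\big)\le1/4.$$

For ideal pairs each such event has probability $1/2$, so the test accepts with probability at most $2Le^{-n/50}$.

For real pairs, with probability at least $\varepsilon_2/K-\varepsilon_1$ the vector $u$ is within $p$ of a signed atom of the chosen block. Then $\gamma\|O_1e_l\pm o\|\le\gamma\sqrt g\,p=p/\delta\le1/5$ for the correct $l$ and sign. On a fresh pair, the expression above is then the residue of a centred Gaussian of variance at most $1/25+\tau^2$. For $\tau\le1/20$ it passes with probability at least $3/4$, so the test accepts with probability at least $1-e^{-cn}$.

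Thus $\varepsilon_2$ also obeys a bound of the form (9), and is negligible. ∎

### A.6 Proof of Corollary 4.3

**Proof** (of (i)). Apply a uniform orthogonal matrix to the input of the algorithm, and its inverse to the output. Since $\mathbf\Phi$ is uniform, this does not change the success probability. Fix an even integer $j$. Run this symmetrised algorithm independently on two batches of $N$ samples, obtaining $u$ and $u'$, and accept with probability $\langle u,u'\rangle^j$.

On white noise, $u$ and $u'$ are independent and uniform on the sphere. Let $M_0$ be their moment tensor of order $j$. By rotation invariance, every unit vector $v$ satisfies
$$\langle M_0,v^{\otimes j}\rangle=\|M_0\|^2\le(j/K)^{j/2}.$$
On real data put $M_{\mathbf\Phi}=\mathbb E[u^{\otimes j}\mid\mathbf\Phi]$. The advantage of the test is
$$\mathbb E\|M_{\mathbf\Phi}\|^2-\|M_0\|^2=\mathbb E\|M_{\mathbf\Phi}-M_0\|^2,$$
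and it is negligible by Theorem 4.2(a) with $2N$ samples. Since $\|\sum_k\varphi_k^{\otimes j}\|=\sqrt K$, it follows that $\mathbb E\sum_k\langle u,\varphi_k\rangle^j\le K(j/K)^{j/2}$, up to a negligible term. By Markov's inequality, the success probability is at most $j^{j/2}K^{1-j\varepsilon}$ plus a negligible term. As $j$ is arbitrary, it is negligible. ∎

**Proof** (of (ii)). The uniform deviation bound of A.1 also applies to white noise, and the rows of any $\mathbf\Phi'^{-1}$ have norm at least one. So on white noise, except with negligible probability, every basis costs at least $NK(\sqrt{2/\pi}-\zeta)$.

On real data, except with negligible probability, the basis $\mathbf\Phi$ costs at most $NK(\mathbb E|x_1|+\zeta+2\sigma)$. By (5) and the assumptions on $N$ and $\sigma$, this is below the first bound by more than a factor $1+cp^2$. An algorithm as in (ii) would therefore give a test contradicting Theorem 4.2(a): accept when the returned basis costs less than the white noise bound. ∎
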